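\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Phase Retrieval by Hyperplanes under Invertible Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the families of hyperplanes in $\RR^d$ whose images under all invertible operators do phase retrieval. We then show that the smallest such family has $2d-1$ members when $d$ is even and $2d$ members when $d$ is odd. The proof rests on a theorem about ellipsoids: $2d-1$ points in general position in $\RR P^{d-1}$ lie on an ellipsoid, unless $d$ is even and the points lie on a rational normal curve. This strengthens a theorem of Larman, and it fails for an open set of families of $2d$ points. Finally, for $d\ge3$ we show that $2d$ is the least number of vectors in $\RR^d$ for which the PhaseLift feasibility program recovers every signal.
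\end{abstract}

\maketitle

\section{Introduction}

Many detectors record the strength of a signal but not its sign or phase, and phase retrieval is the task of restoring what was dropped. Balan, Casazza and Edidin \cite{BCE} brought this task into frame theory. They proved that vectors in $\RR^d$ do phase retrieval exactly when they have the complement property, so the least possible number of vectors is $2d-1$. The complement property does not involve the inner product. Phase retrieval by vectors therefore survives every invertible operator.

Cahill, Casazza, Peterson and Woodland \cite{CCPW} replaced the vectors by subspaces and measured the norms of the projections of the signal. Generic families of $2d-1$ subspaces still do phase retrieval \cite{ED,WX}, but now an invertible operator can destroy the property \cite{CCPW}. Botelho-Andrade, Casazza, Cheng, Haas, Tran, Tremain and Xu \cite{Hyp} met this obstacle in their study of hyperplanes. They proved that phase retrieval passes back and forth between a scalable frame and its orthogonal hyperplanes. Every frame has a scalable image under an invertible operator, and they pointed out that the lack of invariance is what keeps their result from extending to all frames. They also constructed frames of $2d-1$ vectors which do phase retrieval while their hyperplanes do not, and six hyperplanes which do phase retrieval in $\RR^4$.

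In this paper we determine which families of hyperplanes do phase retrieval after every invertible operator, and how small they can be. Theorem \ref{class} shows that the normal vectors must have the complement property and must not lie on a Lorentz cone, and that these two conditions suffice. Theorem \ref{main} shows that the least number of hyperplanes is
\[
2d-1\quad\text{if $d$ is even},\qquad\qquad 2d\quad\text{if $d$ is odd},
\]
and lists all such families with $2d-1$ members. In particular, the behavior of the frames constructed in \cite{Hyp} is the rule. With one explicit class of exceptions, every frame of $2d-1$ vectors doing phase retrieval has an invertible image whose hyperplanes fail it.

Most of the work goes into Theorem \ref{ellipsoid}, which extends to all dimensions the fact that five points in the plane lie on a conic. Put $m=d-1$. The theorem says that $2m+1$ points in general position in $\RR P^m$ can be carried into a sphere by a projective transformation, unless $m$ is odd and they lie on a rational normal curve. Many quadrics pass through so few points, and the difficulty is to find one with the right signature. The closest earlier result we know is Larman's theorem \cite{La} that $2m+1$ points in general position can be carried into convex position. McMullen's problem asks for the largest number of points with Larman's property; see \cite{RA}. For spheres we will see that the number $2m+1$ cannot be raised, even for generic points.

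The same results determine a measurement number for PhaseLift \cite{CSV}. In its feasibility form \cite{CL,DH}, this method looks for a positive semidefinite matrix which matches the measurements of $xx^T$. A sufficiently large constant multiple of $d$ random vectors recovers all signals \cite{CL}. Following Chen et al.\ \cite{Ch}, Kech \cite{Ke} gave $5d-6$ vectors which do so in $\CC^d$, and Carmeli et al.\ \cite{Ca} gave five orthonormal bases. The argument of \cite{Ca}, run with its three real bases, works in $\RR^d$. Corollary \ref{lift} shows that the least number of vectors in $\RR^d$ is exactly $2d$ for $d\ge3$, one more than phase retrieval itself requires.

\section{Preliminaries}

We collect here the facts we use about frames and about rational normal curves. We write $[n]=\{1,\dots,n\}$.

\begin{definition}
Subspaces $\{W_i\}_{i=1}^n$ of $\RR^d$ with orthogonal projections $\{P_i\}_{i=1}^n$ do {\bf phase retrieval} if the numbers $\|P_ix\|$ determine each $x\in\RR^d$ up to sign. They do {\bf invariant phase retrieval} if $\{TW_i\}_{i=1}^n$ does phase retrieval for every invertible operator $T$. Vectors do phase retrieval if the subspaces they span do.
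\end{definition}

Equivalently, a family does invariant phase retrieval if it does phase retrieval for every inner product on $\RR^d$.

\begin{definition}
A family of vectors in $\RR^d$ has the {\bf complement property} if it is not contained in the union of two hyperplanes. A family of at least $d$ vectors is {\bf full spark} if any $d$ of them are linearly independent.
\end{definition}

\begin{theorem}[\cite{BCE}]\label{bce}
Vectors $\{\phi_i\}_{i=1}^n$ in $\RR^d$ do phase retrieval if and only if they have the complement property. This forces $n\ge 2d-1$, and for $n=2d-1$ it is equivalent to full spark.
\end{theorem}

We will solve the corresponding problem for hyperplanes.

\begin{prob}\label{problem}
Which families of hyperplanes do invariant phase retrieval in $\RR^d$, and what is the least size of such a family?
\end{prob}

We identify a symmetric matrix $Q$ with the quadratic form $Q(v)=v^TQv$.

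\begin{definition}
A {\bf Lorentz cone} in $\RR^d$ is the zero set of a quadratic form with $d-1$ positive eigenvalues and one negative eigenvalue. Its image in $\RR P^{d-1}$ is an {\bf ellipsoid}. A {\bf rational normal curve} in $\RR^{r+1}$ is the set of all multiples of the vectors
\[
R(s^r,s^{r-1}t,\dots,t^r),\qquad s,t\in\RR,
\]
where $R$ is a fixed invertible operator.
\end{definition}

After a linear change of $(s,t)$, finitely many pairwise independent vectors on such a curve can be written as
\begin{equation}\label{rnc}
v_j=w_jR(1,t_j,\dots,t_j^r),
\end{equation}
with distinct $t_j$ and nonzero $w_j$. Any $r+1$ of them are linearly independent.

The next theorem is classical; part (2) is Castelnuovo's lemma.

\begin{theorem}[{\cite[Chapter 4, Section 3]{GH}}]\label{cast}
Let $r\ge2$ and let $\{v_j\}_{j=1}^N$ be full spark in $\RR^{r+1}$.
\begin{enumerate}
\item If $N=r+3$, the vectors lie on exactly one rational normal curve.
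\item If $N\ge2r+3$ and $\dim\spn\{v_jv_j^T\}_{j=1}^N\le 2r+1$, the vectors lie on a rational normal curve.
\end{enumerate}
\end{theorem}

The reference works over $\CC$. The real statements follow because the curve through $r+3$ real points has a real parametrization, and its real points come from real parameters.

The {\bf value space} of a family $\{v_j\}_{j=1}^N$ is the subspace of $\RR^N$ consisting of the vectors $(x(v_j))_{j=1}^N$, where $x$ runs over the linear functionals. It determines a spanning family up to a linear isomorphism. Two spanning families are {\bf Gale dual} if their value spaces are orthogonal complements. The following fact is also classical; see \cite{EP}.

\begin{proposition}\label{gale}
Suppose two full spark families, in spaces of dimension at least two, are Gale dual. If one lies on a rational normal curve, then so does the other.
\end{proposition}

\begin{proof}
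The value space of \eqref{rnc} is $\{(w_jp(t_j))_j:\deg p\le r\}$. Put $\pi_j=\prod_{l\ne j}(t_j-t_l)$. Lagrange interpolation gives $\sum_j h(t_j)/\pi_j=0$ whenever $\deg h\le N-2$. By a count of dimensions, the orthogonal complement is
\[
\big\{\big(q(t_j)/(w_j\pi_j)\big)_j:\deg q\le N-r-2\big\},
\]
which is a value space of the same kind.
\end{proof}

\section{Hyperplanes and Invertible Operators}

We first answer the classification part of Problem \ref{problem}.

\begin{theorem}\label{class}
Let $d\ge2$ and let $\Phi=\{\phi_i\}_{i=1}^n$ be nonzero vectors in $\RR^d$. The following are equivalent.
\begin{enumerate}
\item The hyperplanes $\{\phi_i^\perp\}_{i=1}^n$ do invariant phase retrieval.
\item $\Phi$ has the complement property and lies on no Lorentz cone.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P_i$ be the projection onto $\phi_i^\perp$. For $X=xx^T-yy^T$ put $Q_X=(\tr X)\Id-X$. Then
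\begin{equation}\label{QX}
\|\phi_i\|^2\big(\|P_ix\|^2-\|P_iy\|^2\big)=Q_X(\phi_i).
\end{equation}
So the hyperplanes fail phase retrieval exactly when $Q_X$ vanishes on $\Phi$ for some nonzero $X$ of this form. The matrices of this form are the symmetric matrices with eigenvalues $\alpha,-\beta,0,\dots,0$, where $\alpha,\beta\ge0$. The eigenvalues of $Q_X$ are then
\[
-\beta,\quad \alpha,\quad \alpha-\beta,\ \dots,\ \alpha-\beta .
\]
Note also that $T(\phi_i^\perp)=(R\phi_i)^\perp$, where $R=(T^T)^{-1}$.

$(2)\Rightarrow(1)$. Invertible operators preserve (2), so it is enough to treat $T=\Id$. Suppose $X\neq0$ and $Q_X$ vanishes on $\Phi$. Replacing $X$ by $-X$ if necessary, assume $\alpha\ge\beta$. If $\alpha>\beta>0$, then $\Phi$ lies on a Lorentz cone. If $\alpha=\beta$, it lies in two hyperplanes. If $\beta=0$, it lies on a line. Each case contradicts (2).

$(1)\Rightarrow(2)$. Suppose (2) fails. Then $\Phi$ lies in two distinct hyperplanes or on a Lorentz cone. By Sylvester's law of inertia, this set is the zero set of $R^TQ_XR$ for an invertible $R$, where $(\alpha,\beta)=(1,1)$ in the first case and $(\alpha,\beta)=(2,1)$ in the second. Thus $Q_X$ vanishes on $R\Phi$, and $\{(R\phi_i)^\perp\}_{i=1}^n$ fails phase retrieval.
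\end{proof}

In particular, invariant phase retrieval takes at least $2d-1$ hyperplanes, so the six hyperplanes of \cite{Hyp} in $\RR^4$ have an invertible image which fails phase retrieval. When $d$ is even, rational normal curves attain this bound.

\begin{proposition}\label{curve}
Let $\Phi$ consist of $2d-1$ pairwise independent vectors on a rational normal curve in $\RR^d$, $d\ge2$. Then $\Phi$ lies on a Lorentz cone if and only if $d$ is odd.
\end{proposition}

\begin{proof}
A quadratic form restricts to the curve as a binary form of degree $2d-2$. If it vanishes on $\Phi$, it therefore vanishes on the whole curve. Let $d$ be even. A linear functional restricts to a binary form of odd degree, so every hyperplane contains a nonzero vector of the curve. But a Lorentz cone meets some hyperplane only at $0$.

Let $d=2h+1$. On the circle $(s,t)=(\cos\theta,\sin\theta)$, the binary forms of degree $2h$ have the basis $1$, $\cos 2l\theta$, $\sin 2l\theta$ for $1\le l\le h$. The identity
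\[
\sum_{l=1}^h(\cos^22l\theta+\sin^22l\theta)-h\cdot1^2=0
\]
places the curve on a Lorentz cone.
\end{proof}

\begin{example}\label{even}
For even $d$, the hyperplanes
\[
W_j=\{x\in\RR^d: x_1+jx_2+\dots+j^{d-1}x_d=0\},\qquad j=1,\dots,2d-1,
\]
do invariant phase retrieval.
\end{example}

\begin{proof}
The normals are full spark and lie on a rational normal curve. Apply Theorem \ref{bce}, Proposition \ref{curve} and Theorem \ref{class}.
\end{proof}

\section{Ellipsoids through $2d-1$ Points}

We now show that Proposition \ref{curve} gives the only way in which $2d-1$ full spark vectors can avoid all Lorentz cones.

\begin{theorem}\label{ellipsoid}
Let $d\ge2$ and let $\Phi$ be a full spark family of $2d-1$ vectors in $\RR^d$. Then $\Phi$ lies on no Lorentz cone if and only if $d$ is even and $\Phi$ lies on a rational normal curve.
\end{theorem}

The proof needs three propositions. The first finds many forms $y^2-xz$ which vanish on $\Phi$, where $x,y,z$ are linear functionals. These have one negative eigenvalue but only two positive ones. The second adds positive squares one at a time, and shows that this can stop early only if a projection of $\Phi$ lies on unusually many quadrics. Castelnuovo's lemma will rule this out, apart from a borderline case which the third proposition handles.

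\begin{notation}
In this section $m=d-1\ge3$, $n=2m+1$, and $\Phi=\{\phi_j\}_{j=1}^n$ is full spark in $\RR^{m+1}$, unless we say otherwise. Let $L$ be the space of linear functionals on $\RR^{m+1}$, and write $x_j=x(\phi_j)$ for $x\in L$. A nonzero $x$ has $x_j=0$ for at most $m$ indices. For $J\subset[n]$ with $|J|\le m$, put
\[
L_J=\{x\in L: x_j=0\text{ for all }j\in J\},\qquad \dim L_J=m+1-|J|.
\]
Let $K_J$ be the space of quadratic forms which vanish on $\Phi$ and are sums of products of two elements of $L_J$. Equivalently, $K_J$ consists of the quadratic forms on $\RR^{m+1}/\spn\{\phi_j\}_{j\in J}$ which vanish on the image of $\Phi$. The images of $\{\phi_j\}_{j\notin J}$ in this quotient form a full spark family, which we call $\Phi/J$.

Let $\Lambda=\{\lambda\in\RR^n:\sum_j\lambda_j\phi_j=0\}$, a space of dimension $m$. Define $\psi_j\in\Lambda^*\cong\RR^m$ by $\psi_j(\lambda)=\lambda_j$, and put $\Psi=\{\psi_j\}_{j=1}^n$.
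\end{notation}

A nonzero $\lambda\in\Lambda$ has at least $m+2$ nonzero entries, hence at most $m-1$ zero entries. So $\Psi$ is full spark. The value spaces of $\Phi/J$ and $\{\psi_j\}_{j\notin J}$ are orthogonal, and their dimensions add up to $n-|J|$. Thus
\begin{equation}\label{dual}
\Phi/J\ \text{ and }\ \{\psi_j\}_{j\notin J}\ \text{ are Gale dual.}
\end{equation}

If $S\subset[n]$ and $|S|=m+2$, then up to scaling there is exactly one nonzero $\lambda\in\Lambda$ supported on $S$, and $\lambda_j\ne0$ for all $j\in S$. Also $\dim L_{S^c}=2$.

\begin{definition}
Such a set $S$ is {\bf crossing} if $L_{S^c}$ has a basis $x,y$, with $x_j\ne0$ for all $j\in S$, for which
\begin{equation}\label{g}
g(s)=\sum_{j\in S}\frac{\lambda_jy_j^2}{x_j+sy_j}
\end{equation}
changes sign at $s=0$.
\end{definition}

\begin{proposition}\label{cross}
Let $U\subset[n]$ with $|U|=m+3$. Then $U\setminus\{a\}$ is crossing for all but at most two $a\in U$.
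\end{proposition}

\begin{proof}
First fix a set $S$ of size $m+2$, with $\lambda$ as above. Take a basis $e,y$ of $L_{S^c}$ with $y_j\neq0$ for all $j\in S$. The numbers $t_j=-e_j/y_j$, $j\in S$, are distinct by full spark. Define the polynomial $N$ by
\[
h(s)=\sum_{j\in S}\frac{\lambda_jy_j^2}{e_j+sy_j}
=\sum_{j\in S}\frac{\lambda_jy_j}{s-t_j}
=\frac{N(s)}{\prod_{j\in S}(s-t_j)} .
\]
Then
\begin{equation}\label{Nt}
N(t_b)=\lambda_by_b\prod_{c\in S\setminus\{b\}}(t_b-t_c)\ne0\qquad(b\in S).
\end{equation}
We may assume $\sum_{j\in S}\lambda_je_j^2/y_j\ne0$. Indeed, it is enough to replace $(e,y)$ by $(y,e+s_0y)$, where $s_0$ is neither a pole nor a zero of $h$. Now, summing over $S$,
\[
\sum_j\lambda_jy_j=0,\qquad \sum_j\lambda_jy_jt_j=0,\qquad \sum_j\lambda_jy_jt_j^2\ne0 .
\]
So $h$ vanishes to order exactly three at infinity, and $\deg N=m-1$.

If $N$ changes sign at a point $s_1$, then $s_1$ is not one of the $t_j$, and the basis $e+s_1y,\ y$ shows that $S$ is crossing. For even $m$ this always happens, and we are done.

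Let $m$ be odd and suppose $S$ is not crossing. Then the numbers \eqref{Nt} all have the same sign. Put $[b,c]=e_by_c-e_cy_b=y_by_c(t_c-t_b)$. Since $m+1$ is even,
\begin{equation}\label{sign}
\lambda_b\prod_{c\in S\setminus\{b\}}[b,c]=\Big(\prod_{c\in S}y_c\Big)\,y_b^{\,m-1}N(t_b).
\end{equation}
Since $m-1$ is even, the sign of \eqref{sign} does not depend on $b\in S$.

We compare these signs for the sets $S=U\setminus\{a\}$. Let $\mu,\mu'$ be a basis for the elements of $\Lambda$ supported on $U$. The dependency supported on $U\setminus\{a\}$ is $\lambda_b=\mu_a\mu_b'-\mu_b\mu_a'$. Let $[a,b,c]$ be the determinant of the images of $\phi_a,\phi_b,\phi_c$, in a fixed basis of the three-dimensional space $\RR^{m+1}/\spn\{\phi_j\}_{j\notin U}$. For $S=U\setminus\{a\}$, the bracket $[b,c]$ is a fixed nonzero multiple of $[a,b,c]$, since both are determinants on the same two-dimensional quotient. For distinct $a,b\in U$ define
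\[
\sigma(a,b)=\operatorname{sign}\Big((\mu_a\mu_b'-\mu_b\mu_a')\prod_{c\in U\setminus\{a,b\}}[a,b,c]\Big)\in\{1,-1\}.
\]
There are $m+1$ determinants in the product, an even number, so $\sigma(b,a)=-\sigma(a,b)$.

If $U\setminus\{a\}$ is not crossing, then \eqref{sign} shows that $\sigma(a,b)$ has a value $\sigma_a$ independent of $b$. Two such indices $a,b$ satisfy $\sigma_a=-\sigma_b$. Three signs cannot be pairwise opposite, so there are at most two such indices.
\end{proof}

The next proposition is the main step.

\begin{proposition}\label{grow}
Suppose $\Phi$ lies on no Lorentz cone. Let $S$ be crossing and put $I=S^c$. Then there is a nonempty proper subset $J$ of $I$ such that
\[
\dim K_J\ge\binom k2,\qquad\text{where } k=m-|J|.
\]
\end{proposition}

\begin{proof}
{\it Step 1. Quadratic forms vanishing on all but one of the vectors.}
Let $x,y$ be as in \eqref{g}. Put $u^0=y$, and for $i\in I$ choose $u^i\in L$ with $u^i_i=1$ and $u^i_l=0$ for $l\in I\setminus\{i\}$. With $A=\{0\}\cup I$, the functionals $x$ and $\{u^a\}_{a\in A}$ form a basis of $L$. Fix $j_0\in S$.

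Our parameters are pairs $p=(\xi,\beta)$, where $\xi\in\RR^A$ and $\beta$ is a symmetric $A\times A$ matrix with zero diagonal. Given also $\delta\in\RR^I$, put
\[
x^\xi=x+\sum_{a\in A}\xi_au^a,\qquad B=\beta+\diag(1,\delta),
\]
so that $B_{00}=1$ and $B_{ii}=\delta_i$. For small $\xi$ we have $x^\xi_j\ne0$ for all $j\in S$. Since $\{\phi_j\}_{j\in S\setminus\{j_0\}}$ is a basis, there is a unique $z\in L$ for which
\begin{equation}\label{Q}
Q=\sum_{a,b\in A}B_{ab}u^au^b-x^\xi z
\end{equation}
vanishes on this basis. The functional $z$ is linear in $B$ and rational in $\xi$.

For $i\in I$ we have $Q(\phi_i)=\delta_i-\xi_iz_i$. The equations
\begin{equation}\label{delta}
\delta_i=\xi_iz_i\qquad(i\in I)
\end{equation}
form a linear system for $\delta$ whose matrix is the identity at $\xi=0$. We solve it for $p$ in a small open ball $\Omega$ about $0$. This gives rational functions $B(p)$, $z(p)$, $Q(p)$ with no poles in $\Omega$, and $Q(p)$ vanishes at every $\phi_j$ with $j\ne j_0$. Put
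\[
f(p)=Q(p)(\phi_{j_0}).
\]

Suppose $\xi_0=s$ and all other parameters are zero. Then $\delta=0$ and $Q=y^2-(x+sy)z$. Since $\sum_{j\in S}\lambda_jz_j=0$,
\begin{equation}\label{fg}
\frac{\lambda_{j_0}f(p)}{x_{j_0}+sy_{j_0}}=\sum_{j\in S}\frac{\lambda_jQ(\phi_j)}{x_j+sy_j}=g(s).
\end{equation}
So $f$ changes sign at $0$ along this line.

\smallskip
{\it Step 2. The choice of $J$.}
For $J\subset I$ put $A_J=A\setminus J$, a set of size $k=m-|J|$. Let $E_J$ be the space of parameters with $\xi$ supported on $A_J$ and $\beta$ supported on $A_J\times A_J$. Then
\[
\dim E_J=k+\binom k2 .
\]
By \eqref{delta}, $B(p)$ is supported on the block $A_J\times A_J$ for $p\in E_J\cap\Omega$. Let $\Omega_J$ be the set of $p\in E_J\cap\Omega$ at which this block is positive definite. It is open in $E_J$.

Call $J$ {\it active} if $\Omega_J$ contains a closed segment at whose ends $f$ is nonzero with opposite signs. By \eqref{fg}, $I$ is active. From now on, let $J$ be an active set which is minimal under inclusion.

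Suppose $J$ is empty. Then $f(p)=0$ for some $p\in\Omega_\emptyset$, so $Q(p)$ vanishes on $\Phi$. By \eqref{Q}, it is positive definite on the hyperplane $\ker x^\xi$, so it has at least $m$ positive eigenvalues. Its last eigenvalue is negative, for otherwise its zero set would lie in a line. This puts $\Phi$ on a Lorentz cone. Hence $J$ is nonempty.

\smallskip
{\it Step 3. Where $f$ changes sign, $Q(p)$ belongs to $K_J$.}
Let $Z$ be the set of $p\in\Omega_J$ such that $f$ takes both positive and negative values in every neighborhood of $p$ in $E_J$. Then $f=0$ on $Z$. We claim that $z(p)\in L_J$ for $p\in Z$.

Suppose instead that $z_i(p)\neq0$ for some $i\in J$. Near $p$ there is a closed segment in $\Omega_J$ on which $z_i$ does not vanish and at whose ends $f$ has opposite signs. Translate the segment by changing $\xi_i$ from $0$ to a small number $\varepsilon$ with the sign of $z_i$. The new segment lies in $E_{J\setminus\{i\}}\cap\Omega$, and $f$ still has opposite signs at its ends. Along it the $A_J\times A_J$ block of $B$ is still positive definite, $B_{ii}=\varepsilon z_i>0$, and all other entries in row $i$ are zero. So the new segment lies in $\Omega_{J\setminus\{i\}}$, and $J\setminus\{i\}$ is active. This contradicts the minimality of $J$ and proves the claim.

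For $p\in Z$, every functional which occurs in \eqref{Q} with a nonzero coefficient now belongs to $L_J$. Since $f(p)=0$, we get $Q(p)\in K_J$. Also $Q(p)\neq0$, because $B_{00}=1$.

\smallskip
{\it Step 4. Counting dimensions.}
Take a segment in $\Omega_J$ at whose ends $f$ has opposite signs. All its small translates in $E_J$ have the same property. On each of them $f$ is a nonzero rational function, so each of them meets $Z$. Hence the projection of $Z$ along the direction of the segment has interior in a space of dimension $k+\binom k2-1$.

In particular $Z\ne\emptyset$, so $K_J\neq0$. On the other hand $K_I=0$, because a nonzero quadratic form on a plane cannot vanish at the $m+2$ pairwise independent vectors of $\Phi/I$. Thus $J\neq I$.

For $\xi$ supported on $A_J$, the functionals $x^\xi$ and $\{u^a\}_{a\in A_J}$ form a basis of $L_J$. So each $Q\in K_J$ can be written uniquely as
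\[
Q=\sum_{a,b\in A_J}C_{ab}u^au^b-x^\xi w,\qquad C=C^T,\quad w\in L_J,
\]
where $C=C(\xi,Q)$ is polynomial in $\xi$ and linear in $Q$. For $p=(\xi,\beta)\in Z$, the matrix $C(\xi,Q(p))$ is the $A_J\times A_J$ block of $B(p)$. Therefore $Z$ lies in the image of the smooth map
\[
(\xi,Q)\longmapsto\big(\xi,\ (C_{ab}/C_{00})_{a\ne b}\big),
\]
where $Q$ runs over the unit sphere of $K_J$ and $C_{00}\ne0$. The domain is a manifold of dimension $k+\dim K_J-1$. A smooth image of a manifold has measure zero in any space of larger dimension. Composing with the projection above, we conclude that
\[
k+\dim K_J-1\ge k+\binom k2-1 .\qedhere
\]
\end{proof}

The quadratic forms in $k+1$ variables form a space of dimension $\binom{k+2}2=\binom k2+2k+1$. So the conclusion of Proposition \ref{grow} says that
\begin{equation}\label{few}
\dim\spn\{vv^T:v\in\Phi/J\}\le 2k+1 .
\end{equation}
The family $\Phi/J$ has $2k+1+|J|$ members, so Castelnuovo's lemma applies to it when $|J|\ge2$. For the remaining case, call an index $i$ {\bf special} if \eqref{few} holds with $J=\{i\}$ and $k=m-1$. The first half of the next proof is the classical argument that $\Phi/\{i\}$ is then self-associated; see \cite{EP}.

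\begin{proposition}\label{special}
If there are two special indices, then $\Psi$ lies on a rational normal curve.
\end{proposition}

\begin{proof}
Let $i$ be special. The $2m$ matrices in \eqref{few} are linearly dependent, so there is a nonzero $(\gamma_j)_{j\ne i}$ with
\begin{equation}\label{gamma}
\sum_{j\ne i}\gamma_jx_jy_j=0\qquad\text{for all }x,y\in L_{\{i\}} .
\end{equation}
Suppose $\gamma_l=0$ and $\gamma_j\ne0$. Split the $2m-2$ indices other than $i,j,l$ into two sets of size $m-1$. Choose nonzero $x,y\in L_{\{i\}}$ vanishing on the first and on the second set, respectively. Each already has $m$ zeros, so $x_jy_j\neq0$, contradicting \eqref{gamma}. Hence every $\gamma_j$ is nonzero.

The vectors $(\gamma_jx_j)_{j\ne i}$, for $x\in L_{\{i\}}$, form a space of dimension $m$ which is orthogonal to the value space of $\Phi/\{i\}$. By \eqref{dual}, it is the value space of $\{\psi_j\}_{j\ne i}$. So \eqref{gamma} can be rewritten as
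\[
\sum_{j\ne i}\gamma_j^{-1}\psi_j\psi_j^T=0 .
\]
Two special indices give two such relations with different supports. Then the $2m+1$ matrices $\psi_j\psi_j^T$ span a space of dimension at most $2m-1$. Apply Theorem \ref{cast}(2) with $r=m-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ellipsoid}]
Proposition \ref{curve} covers the families which lie on a rational normal curve. These include all families when $d=2$, and also when $d=3$ by Theorem \ref{cast}(1). So let $m=d-1\geq3$, and suppose that $\Phi$ lies neither on a rational normal curve nor on a Lorentz cone. We will reach a contradiction.

By \eqref{dual} and Proposition \ref{gale}, $\Psi$ lies on no rational normal curve. By Proposition \ref{special}, there is an index $i_0$ such that no other index is special. For $|S|=m+2$, let $\Gamma_S$ be the unique rational normal curve in $\RR^m$ through $\{\psi_j\}_{j\in S}$.

Start with any such $S$ containing $i_0$, and add an index $j$ with $\psi_j\notin\Gamma_S$. We get a set $U\ni i_0$ of size $m+3$ such that $\{\psi_j\}_{j\in U}$ lies on no rational normal curve. In particular, the curves $\Gamma_{U\setminus\{a\}}$, $a\in U$, are distinct. Any two of them already share $m+1$ members of $\Psi$ indexed by $U$. By uniqueness, each of the $m-2$ vectors $\psi_l$ with $l\notin U$ lies on at most one of them.

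Now discard from $U$ the following indices $a$:
\begin{itemize}
\item those for which $\Gamma_{U\setminus\{a\}}$ contains some $\psi_l$ with $l\notin U$ (at most $m-2$);
\item those for which $U\setminus\{a\}$ is not crossing (at most two, by Proposition \ref{cross});
\item the index $i_0$.
\end{itemize}
At most $m+1$ indices are discarded, so some $a\in U$ remains. The set $S=U\setminus\{a\}$ is crossing, it contains $i_0$, and
\begin{equation}\label{only}
\psi_j\notin\Gamma_S\qquad\text{for all }j\notin S .
\end{equation}

Let $J$ be the nonempty proper subset of $S^c$ given by Proposition \ref{grow}. Then $k=m-|J|\ge2$. No index of $S^c$ is special, so $|J|\ge2$. By \eqref{few} and Theorem \ref{cast}(2), $\Phi/J$ lies on a rational normal curve. By \eqref{dual} and Proposition \ref{gale}, so does $\{\psi_j\}_{j\notin J}$. This curve passes through $\{\psi_j\}_{j\in S}$, so it is $\Gamma_S$. It also contains $\psi_j$ for $j$ in the nonempty set $S^c\setminus J$, which contradicts \eqref{only}.
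\end{proof}

By \cite{Hyp}, a frame which does phase retrieval has an invertible image whose hyperplanes do phase retrieval, namely its canonical Parseval frame. For frames of minimal size we can now say when the opposite also happens.

\begin{corollary}
Let $\{\phi_i\}_{i=1}^{2d-1}$ do phase retrieval in $\RR^d$, $d\ge 3$. If $d$ is even, assume that the vectors do not lie on a rational normal curve. Then there is an invertible $R$ such that $\{R\phi_i\}$ does phase retrieval, while the norms of the projections onto the hyperplanes $\{(R\phi_i)^\perp\}$ do not even determine the norm of every signal.
\end{corollary}

\begin{proof}
By Theorems \ref{bce} and \ref{ellipsoid}, the vectors lie on a Lorentz cone. Take $R$ and $X=xx^T-yy^T$ from the proof of Theorem \ref{class}, with $(\alpha,\beta)=(2,1)$. The vectors $R\phi_i$ keep the complement property. By \eqref{QX} applied to them, $x$ and $y$ have the same measurements, but $\|x\|^2-\|y\|^2=\tr X=1$.
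\end{proof}

\section{An Example with $2d$ Hyperplanes}

It remains to show that one more hyperplane is always enough. We will find $2d$ vectors with the following property:
\begin{equation}\label{P}
\begin{gathered}
\text{no nonzero quadratic form with at most one}\\
\text{negative eigenvalue vanishes on all of the vectors.}
\end{gathered}
\end{equation}
Such vectors lie neither in two hyperplanes nor on a Lorentz cone. The forms of norm one with at most one negative eigenvalue make up a compact set, so \eqref{P} is preserved by small perturbations of the vectors.

The idea is that a rational normal curve comes within one linear equation of having property \eqref{P}. Any $2d$ of its points impose one redundant equation on quadratic forms, and a small perturbation trades the redundant equation for the missing one. Put
\[
\nu(t)=\Big(\frac{t^k}{\sqrt{k!}}\Big)_{k=0}^{d-1}\in\RR^d .
\]

\begin{proposition}\label{fock}
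Let $Q$ be a symmetric matrix with at most one negative eigenvalue. If $\tr Q=0$ and $Q(\nu(t))=0$ for all real $t$, then $Q=0$.
\end{proposition}

\begin{proof}
For $v\in\RR^d$ let $p_v$ be the polynomial $p_v(t)=\langle v,\nu(t)\rangle$. Integration in polar coordinates gives
\[
\|v\|^2=\frac1\pi\int_\CC|p_v(\zeta)|^2e^{-|\zeta|^2}\,dA(\zeta),
\]
where $dA$ is area measure. Write $Q=\sum_ly_ly_l^T-xx^T$. If $x=0$, then $\tr Q=0$ gives $Q=0$, so assume $x\neq0$.

The identity $\sum_lp_{y_l}^2=p_x^2$ holds on $\RR$, hence on $\CC$. Thus $|p_x|^2\le\sum_l|p_{y_l}|^2$ on $\CC$. The two sides have the same Gaussian integral because $\tr Q=0$, so they are equal everywhere. Away from the zeros of $p_x$, the functions $r_l=p_{y_l}/p_x$ therefore satisfy
\[
2\sum_l(\operatorname{Im}r_l)^2=\sum_l|r_l|^2-\operatorname{Re}\sum_lr_l^2=1-1=0 .
\]
Each $r_l$ is holomorphic and real valued, so it is a real constant. Then $y_l=r_lx$ and $Q=(\sum_lr_l^2-1)xx^T=0$.
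\end{proof}

\begin{example}\label{twod}
Let $d\ge2$. For $j=0,\dots,2d-1$ put $c_j=\binom{2d-1}{j}$, and let
\[
G=\sum_{j\text{ even}}c_j\,\nu(j)\nu(j)^T,\qquad
\phi_j=\begin{cases}(\Id+\varepsilon G^{-1})^{1/2}\,\nu(j),& j\text{ even},\\ \nu(j),& j\text{ odd}.\end{cases}
\]
For all sufficiently small $\varepsilon>0$, these $2d$ vectors have property \eqref{P}. Hence their orthogonal hyperplanes, and those of all nearby families, do invariant phase retrieval.
\end{example}

\begin{proof}
The $d$ vectors $\nu(j)$ with $j$ even form a basis, so $G$ is positive definite. The finite difference of order $2d-1$ annihilates polynomials of degree at most $2d-2$. Hence $\sum_j(-1)^jc_j\nu(j)\nu(j)^T=0$, and so
\[
\sum_{j=0}^{2d-1}(-1)^jc_j\,\phi_j\phi_j^T=(G+\varepsilon\,\Id)-G=\varepsilon\,\Id .
\]
It follows that every quadratic form vanishing at all the $\phi_j$ has trace zero.

Suppose \eqref{P} fails along a sequence $\varepsilon\to0$. Normalize the offending forms and pass to a convergent subsequence. The limit $Q$ is nonzero, has trace zero, and has at most one negative eigenvalue. The polynomial $Q(\nu(t))$ has degree at most $2d-2$ and vanishes at $t=0,\dots,2d-1$, so it is zero. This contradicts Proposition \ref{fock}. The last assertion follows from Theorem \ref{class}.
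\end{proof}

We can now finish the solution of Problem \ref{problem}.

\begin{theorem}\label{main}
Let $d\ge2$. The least number of hyperplanes which do invariant phase retrieval in $\RR^d$ is $2d-1$ if $d$ is even and $2d$ if $d$ is odd. Moreover, $2d-1$ hyperplanes do invariant phase retrieval if and only if $d$ is even, the hyperplanes are distinct, and their normals lie on a rational normal curve.
\end{theorem}

\begin{proof}
By Theorems \ref{bce} and \ref{class}, fewer than $2d-1$ hyperplanes never do invariant phase retrieval, and $2d-1$ hyperplanes do so exactly when their normals are full spark and lie on no Lorentz cone. Theorem \ref{ellipsoid} turns this into the stated condition, which excludes $2d-1$ hyperplanes for odd $d$. Examples \ref{even} and \ref{twod} attain the two bounds.
\end{proof}

In the language of point sets, we have proved the following.

\begin{corollary}
Let $m\ge2$. A set of $2m+1$ points in general position in $\RR P^m$ can be mapped into the unit sphere of $\RR^m$ by a projective transformation, except when $m$ is odd and the points lie on a rational normal curve. There is a nonempty open set of $(2m+2)$-tuples for which no such transformation exists.
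\end{corollary}

\begin{proof}
The projective images of the unit sphere are exactly the ellipsoids. Apply Theorem \ref{ellipsoid} and Example \ref{twod} with $d=m+1$.
\end{proof}

This contains Larman's theorem \cite{La}. Points on a sphere are in convex position, and by \eqref{rnc} the exceptional sets can be mapped to the moment curve $(t,t^2,\dots,t^m)$, whose points are also in convex position.

We end with the application to PhaseLift. Given vectors $\{\phi_i\}_{i=1}^n$ and a signal $x\in\RR^d$, the feasibility program asks for a real symmetric matrix $X$ with
\begin{equation}\label{PL}
X\succeq0,\qquad \phi_i^TX\phi_i=|\langle x,\phi_i\rangle|^2\quad(i=1,\dots,n).
\end{equation}

\begin{corollary}\label{lift}
Let $d\ge3$. The least number of vectors in $\RR^d$ for which $xx^T$ is the only solution of \eqref{PL}, for every $x\in\RR^d$, is exactly $2d$.
\end{corollary}

\begin{proof}
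The matrices $X-xx^T$ with $X\succeq0$ are exactly the symmetric matrices with at most one negative eigenvalue. So uniqueness for every $x$ is equivalent to \eqref{P}; this is the real form of \cite[Proposition II.2]{Ke}. Example \ref{twod} shows that $2d$ vectors suffice.

Suppose $n\le2d-1$ vectors satisfy \eqref{P}. They have the complement property, so $n=2d-1$ and they are full spark. They lie on no Lorentz cone, so by Theorem \ref{ellipsoid} they lie on a rational normal curve. Since $d\ge3$, in suitable coordinates $v_0,\dots,v_{d-1}$ the form $v_1^2-v_0v_2$ vanishes on this curve. This form has exactly one negative eigenvalue, which contradicts \eqref{P}.
\end{proof}

\end{document}
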